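\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rmh}{\rho_{\mathrm{MH}}}
\newcommand{\rcp}{\rho_{\mathrm{CP}}}
\newcommand{\rsg}{\rho_{\mathrm{Sign}}}

\title{Set Intersection Search without Minwise Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shrivastava and Li showed that, among $n$ sets of size at most $M$, one with a large overlap with a query can be found in sublinear time. Their proof pads the sets asymmetrically, applies minwise hashing, and invokes the general theorem on locality sensitive hashing. We prove their search guarantee without any of these three steps. The index is a trie of randomly kept words, namely the Chosen Path tree of Christiani and Pagh. We observe that the exponent of Shrivastava and Li leaves room to grow this tree above its critical rate, where a one-line induction replaces the variance and extinction estimates of earlier analyses. The proof uses only independent coin flips, none of which has to be remembered outside the trie. We also prove a comparison with signed random projections that the original paper supported by a plot.
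\end{abstract}

\section{Introduction}

Many retrieval systems represent a record by the set of its words and answer a query by looking for a record that shares many of them. The standard index for such data is minwise hashing, or minhash~\cite{Broder}, which ranks a set $x$ against a query $q$ by the resemblance $|x\cap q|/|x\cup q|$.

\subsection{Set Resemblance and Set Intersection}

Resemblance and intersection can disagree. For the query \{solar, eclipse\}, a ten-word record containing both words has resemblance $1/5$, while the irrelevant record \{solar, panel\} has resemblance $1/3$. Here one wants to rank by $|x\cap q|$, the inner product of the two indicator vectors. Shrivastava and Li~\cite{SL} introduced \emph{asymmetric minwise hashing} for this purpose. Their main result, Theorem~\ref{thm:SL} below, consists of a collision probability and the sublinear search algorithm that it yields.

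\subsection{What the Existing Proofs Need}

We know of two routes to the search guarantee.

The original route passes from collision probabilities to an algorithm through the locality sensitive hashing (LSH) theorem of Indyk and Motwani~\cite{IM}, extended to asymmetric families. It uses $\Theta(n^\rho\log n)$ random permutations of the padded universe, where $\rho$ is the query exponent, and the query must evaluate them. Written out, they exceed the claimed space once the universe has $n$ or more elements. One therefore treats them as free, or brings in a further tool such as approximately min-wise independent families~\cite{Indyk}.

The second route is the Chosen Path index of Christiani and Pagh~\cite{CP}, which has a better exponent. It grows a critical branching process, and the main work is to show that this process survives long enough. This is done by a variance computation in~\cite{CP}, and by citing Agresti's bound on extinction times in~\cite[Lemma 5]{CPS}. McCauley, Mikkelsen and Pagh~\cite[Lemma 5]{MMP} prove a version for nonuniform rates that are at least critical. In these analyses one tree is guaranteed to succeed only with probability of order $1/\log n$.

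\subsection{Our Contributions}

We run the Chosen Path tree at $\lambda$ times its critical rate, for a constant $\lambda>1$. Its failure probability is then at most $1/\lambda$ at every depth, because $e^{1-\lambda}\le 1/\lambda$. Concavity of $t^\rho$ shows that the exponent of~\cite{SL} pays for such a $\lambda$. The resulting proof, in Section~\ref{sec:main}, has no padding, permutations, LSH theorem or second moment, and it accounts for all the memory that the index uses.

The tree is due to~\cite{CP}, and our description is closest to its recursive form in~\cite{CPS}. The induction is the classical fixed-point argument for Galton--Watson processes~\cite{Harris}. Our contribution is the observation that this argument suffices for the full search guarantee of~\cite{SL}. The time and space bounds themselves are not new.

The simplification has two limits. First, the collision probability is a three-sentence count that we cannot shorten. We include it for completeness and never use it. Second, if random permutations are granted for free, the original proof with the LSH theorem written out is about as long as ours. Against that version, the gain is in the number of ingredients and assumptions rather than in length.

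\section{Background}

\subsection{$c$-Approximate Set Intersection Search}

Let $\C$ be a collection of $n\ge2$ subsets of $\Omega=\{1,\dots,D\}$. Data sets and queries have at most $M$ elements, as the transformations of~\cite{SL} require. Fix $0<S_0\le M$ and $c,\delta\in(0,1)$.

\begin{mydef}
An index solves \emph{$c$-approximate set intersection search} if, for each fixed query $q$ such that $|x\cap q|\ge S_0$ for some $x\in\C$, it returns with probability at least $1-\delta$ a set $y\in\C$ with $|y\cap q|\ge cS_0$.
\end{mydef}

We use the usual conventions for LSH bounds. Implied constants may depend on $S_0/M$, $c$, $\delta$ and the exponent, but on nothing else. Space is counted in machine words, beyond the input sets, which are stored sorted. Query time is counted in \emph{set operations} of $O(M)$ steps each, such as evaluating one minhash or computing one intersection. A static table takes linear space and answers a lookup in constant time~\cite{FKS}.

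\subsection{Asymmetric Minwise Hashing}

Take two blocks of $M$ new elements, disjoint from each other and from $\Omega$. Let $P(x)$ be $x$ filled up to size $M$ from the first block, and let $Q(q)$ be $q$ filled up to size $M$ from the second. For a uniformly random ordering of all $D+2M$ elements, let $h(A)$ be the first element of $A$. Put
\[
p_1=\frac{S_0}{2M-S_0},\qquad p_2=\frac{cS_0}{2M-cS_0},\qquad \rmh=\frac{\log p_1}{\log p_2}.
\]
Since $0<p_2<p_1\le1$, we have $0\le\rmh<1$.

\begin{theorem}[{\cite[Theorem 3 and Corollary 2]{SL}}]\label{thm:SL}\leavevmode
\begin{enumerate}
\item[(a)] The probability that $h(P(x))=h(Q(q))$ is at least $p_1$ if $|x\cap q|\ge S_0$, and at most $p_2$ if $|x\cap q|\le cS_0$.
\item[(b)] There is an index for $c$-approximate set intersection search with space $O(n^{1+\rmh})$ and query time $O(n^{\rmh}\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a), as in~\cite{Broder,SL}]
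If $a=|x\cap q|$, then $P(x)$ and $Q(q)$ share $a$ elements and their union has $2M-a$. The hashes agree exactly when the first element of the union is shared. This has probability $a/(2M-a)$, which increases with $a$.
\end{proof}

Part (b) is proved from scratch in the next section.

\section{A Sampled Trie for Indexing Set Intersections}\label{sec:main}

\subsection{The Construction}

Let $\rho>0$ be the exponent we aim for, and put
\begin{equation}\label{eq:par}
b=\frac{cS_0}{M},\qquad r=b^{-\rho},\qquad \lambda=\frac{rS_0}{M},\qquad k=\lceil\log_{1/b}n\rceil .
\end{equation}
Assume that $\lambda>1$. Then $r>1$, and the choice of $k$ gives $nb^k\le1$ and $r^k\le rn^\rho$.

A \emph{word over $A$} is a finite sequence of elements of $A$, with repetitions allowed. Every nonempty word over $\Omega$ gets an independent coin that shows heads with probability $p=\min\{1,r/M\}$. A word is \emph{live} if all its nonempty prefixes, itself included, show heads. The empty word is live.

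\begin{enumerate}
\item[i)] \textbf{Preprocessing.} For each $x\in\C$, insert into a common trie all live words over $x$ of length at most $k$. List a pointer to $x$ at each such word of length exactly $k$.
\item[ii)] \textbf{Query.} Explore the trie along the edges labelled by elements of $q$. Test the listed sets as they are met, and stop at the first $y$ with $|y\cap q|\ge cS_0$.
\end{enumerate}

The trie is grown from the root, and each coin is flipped when it is first needed. The query consults only the trie. Visiting a node takes at most $M$ lookups, so it is one set operation.

\subsection{Why the Trie Works}

\begin{lemma}\label{lem}
Let $A\subseteq\Omega$ and $j\ge0$.
\begin{enumerate}
\item[(i)] The expected number of live words in $A^j$ is at most $(r|A|/M)^j$.
\item[(ii)] If $|A|\ge S_0$, the probability $f_j$ that $A^j$ contains no live word is at most $1/\lambda$.
\end{enumerate}
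\end{lemma}

\begin{proof}
Each of the $|A|^j$ words is live with probability $p^j$, which gives (i). Part (ii) is clear if $p=1$, so assume $p=r/M$, whence $p|A|\ge\lambda$. We have $f_0=0$. A given letter of $A$ begins a live word in $A^{j+1}$ with probability $p(1-f_j)$, and different first letters involve disjoint sets of coins. So $f_j\le1/\lambda$ implies
\[
f_{j+1}=\bigl(1-p(1-f_j)\bigr)^{|A|}\le e^{-\lambda(1-f_j)}\le e^{1-\lambda}\le 1/\lambda .\qedhere
\]
\end{proof}

Applying the lemma to $x$, to $q$ and to $x\cap q$ gives the whole analysis.

\begin{theorem}\label{thm:main}
If $\lambda>1$ in~\eqref{eq:par}, there is an index for $c$-approximate set intersection search with space $O(n^{1+\rho})$ and query time $O(n^\rho)$, both in the worst case.
\end{theorem}

\begin{proof}
Put $T=1+r+\dots+r^k=O(n^\rho)$ and $\varepsilon=1-1/\lambda$.

\emph{Space.} By (i) with $A=x$, each set contributes in expectation at most $T$ nodes and at most $T$ pointers. The expected size of the trie is thus at most $2nT$.

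\emph{Time.} By (i) with $A=q$, the query visits at most $T$ nodes in expectation. It can meet a set $y$ only at the live words in $(y\cap q)^k$. If $|y\cap q|<cS_0$, their expected number is at most $(rb)^k\le T/n$, again by (i). Counting visits, failed tests and the one successful test, the expected cost is at most $2T+1\le3T$ operations.

\emph{Success.} Suppose $|x\cap q|\ge S_0$. By (ii), with probability at least $\varepsilon$ some word in $(x\cap q)^k$ is live. The query then finds $x$ there, unless it has already returned a valid answer.

To pass to the worst case, discard the trie if its size exceeds $8nT/\varepsilon$, and halt the query after $12T/\varepsilon$ operations. By Markov's inequality each cutoff costs at most $\varepsilon/4$ in success probability, which leaves at least $\varepsilon/2$. Now take $\lceil(2/\varepsilon)\ln(1/\delta)\rceil=O(1)$ independent copies.
\end{proof}

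\begin{corollary}
Theorem~\ref{thm:SL}(b) holds. For $S_0<M$ it holds without the factor $\log n$.
\end{corollary}

\begin{proof}
Let $S_0<M$ and $\rho=\rmh\in(0,1)$. Since $p_1=p_2^\rho$ and $t^\rho$ is strictly concave,
\[
\frac{M}{S_0}=\frac{1+1/p_1}{2}=\frac{1+(1/p_2)^\rho}{2}<\left(\frac{1+1/p_2}{2}\right)^{\rho}=\left(\frac{M}{cS_0}\right)^{\rho}=r .
\]
Thus $\lambda>1$, and Theorem~\ref{thm:main} applies. If $S_0=M$, then $|x\cap q|\ge S_0$ forces $x=q$, and binary search in a sorted list of $\C$ suffices.
\end{proof}

\section{Theoretical Comparisons}

Write $s=S_0/M$, so that $b=cs$. The condition $\lambda>1$ says exactly that $\rho>\rcp=\log s/\log b$. Theorem~\ref{thm:main} therefore reaches every exponent above that of Chosen Path. For example, $s=c=1/2$ gives $\rcp=0.5$ and $\rmh\approx0.565$. Christiani and Pagh~\cite{CP} reach $\rcp$ itself, up to logarithmic factors, and the inequality $\rcp<\rmh$ is also theirs.

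Shrivastava and Li compare $\rmh$ with the exponent obtained from signed random projections,
\[
\rsg=\frac{\log\bigl(1-\frac1\pi\arccos s\bigr)}{\log\bigl(1-\frac1\pi\arccos b\bigr)},
\]
by plotting both for ten values of $s$. The comparison can be proved for all parameters by placing between them the familiar exponent $(1-s)/(1-b)$ of bit sampling~\cite{IM}. This is not needed for Theorem~\ref{thm:SL}.

\begin{theorem}
For all $0<b<s<1$, we have $\rmh<\dfrac{1-s}{1-b}<\rsg$.
\end{theorem}

\begin{proof}
Let $F(u)=\ln\frac{1+u}{1-u}=2(u+u^3/3+\cdots)$. Then $\rmh=F(1-s)/F(1-b)$, and $F(u)/u$ is strictly increasing on $(0,1)$. This gives the first inequality.

Let $g(\theta)=-\ln(1-\theta/\pi)$, so that $\rsg=g(\arccos s)/g(\arccos b)$. For the second inequality it suffices to show that $g(\theta)/(1-\cos\theta)$ is strictly decreasing on $(0,\pi/2]$. Its derivative has the sign of
\[
\varphi(\theta)=\tan(\theta/2)-(\pi-\theta)g(\theta).
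\]
On $[0,\pi/2]$ the function $\varphi$ is convex, since $\tan(\theta/2)$ is convex and $(\pi-\theta)g(\theta)$ has second derivative $-1/(\pi-\theta)$. Also $\varphi(0)=0$ and $\varphi(\pi/2)=1-\frac\pi2\ln2<0$. Hence $\varphi<0$ on $(0,\pi/2]$.
\end{proof}

\section{Conclusion and Future Work}

The search guarantee of asymmetric minwise hashing follows from a count of live words, a one-line induction and the concavity of $t^\rho$. Whether $x$ and $q$ share a live word depends only on $x\cap q$, so there is no bias towards small sets for padding to correct.

\medskip
\noindent\textbf{Future work}: Our constants grow as $\lambda$ approaches $1$, which for $\rho=\rmh$ happens as $c$ or $S_0/M$ approaches $1$. We have run no experiments. It would be useful to know which $\lambda$ best trades the size of one trie against the number of copies on real data.

\end{document}
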